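# Complexity of Learning the Initialization in Meta-Learning with Adaptation over Partial Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The ANIL algorithm adapts $n_w$ parameters to each task by $N$ gradient steps from a learned initialization, and shares the other $n_\phi$ parameters across tasks. Ji, Lee, Liang and Poor (2020) proved that, for a strongly convex inner-loop loss, its convergence in the initialization becomes exponentially faster as $N$ grows. However, their criterion is the gradient norm, which in this case is exponentially small at every initialization. This paper asks how many loss and derivative evaluations are needed to reach a nearly optimal meta loss, and determines the exact exponential rate under both inner-loop geometries. For $L$-smooth losses and inner stepsize $\alpha<1/L$, the answer is
$$\Big(\frac{1-\alpha\mu}{1-\alpha L}\Big)^{(n_w-1)N}\ \ (\mu\text{-strongly convex}),\qquad \frac{(1+\alpha L)^{(n_w+n_\phi-1)N/2}}{(1-\alpha L)^{(n_w-1)N}}\ \ (\text{nonconvex}),$$
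up to subexponential factors. The lower bounds need only two tasks with convex outer-loop losses. Thus strong convexity removes the exponential dependence on $N$ for the shared parameters, but not for the adapted ones. We also show that the initialization remains worth learning: for few-shot linear heads with weight decay, its benefit can persist as $N\to\infty$.

## 1 Introduction

Optimization-based meta-learning trains a model so that a short run of gradient descent fits it to a new task. MAML (Finn et al., 2017) adapts every parameter in this inner loop. ANIL (Raghu et al., 2020) adapts only a head $w$ and keeps a backbone $\phi$ fixed. A related family of methods solves the inner problem exactly (Bertinetto et al., 2019; Lee et al., 2019). What separates ANIL from these bilevel methods is that it also learns the point from which the head starts.

Ji et al. (2020) gave the first convergence analysis of ANIL and found a sharp contrast between two inner-loop geometries. For a nonconvex inner loss, they take $\alpha=O(1/N)$, and their bounds worsen with $N$. For a strongly convex inner loss, their rate with respect to $w$ improves exponentially with $N$.

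The second conclusion leaves a basic question open. A strongly convex inner loop is a contraction, so the meta gradient in $w$ has norm $O((1-\alpha\mu)^N)$ everywhere. Once $N$ is moderately large, every initialization passes the stationarity test. It does not follow that every initialization is good, because $w$ is unconstrained and a small slope can extend over a long distance. We therefore ask:

*Does the learned initialization still matter when the inner loop is long, and what does it cost to find a good one?*

### 1.1 Summary of Contributions

Like Ji et al. (2020), we count evaluations of the task losses and their derivatives. We measure progress by the meta loss itself.

- **Strongly convex inner loop.** The minimax cost is $\big(\frac{1-\alpha\mu}{1-\alpha L}\big)^{(n_w-1)N}$, up to factors polynomial in $N$ (Theorem 1). At the stepsize $\alpha=\mu/L^2$ of Ji et al., this equals $(1+\mu/L)^{(n_w-1)N}$.

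- **Nonconvex inner loop.** We determine the exact exponent for every negative lower bound on the curvature (Theorem 2). For small stepsizes and ill-conditioned losses, strong convexity saves only about one third of the exponent per adapted parameter.

- **Linear heads with weight decay.** Unless one explicit vector vanishes, the optimal ANIL loss stays below the bilevel loss by a margin independent of $N$ (Theorem 3). For cross-entropy heads, the cost of attaining it does not grow with $N$. For least-squares heads, ANIL can need exponentially many outer iterations (Theorem 4).

The matching upper bounds come from an algorithm that learns the inner loop backward in time. It is exponentially cheaper than a grid search over the meta objective. All our bounds are worst-case, and the upper bounds count evaluations, not the computation between them.

### 1.2 Related Works

**Convergence of unrolled methods.** Ji et al. (2020, 2022) bound the cost of reaching stationary points of the ANIL and MAML objectives. Zhang and Razaviyayn (2026) give such upper bounds for strongly convex, convex and weakly convex inner losses, with the initialization held fixed. In their bounds, convexity removes all exponential dependence on the horizon. Our theorems do not contradict these results, since they use a stronger criterion.

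**Optimizing the initialization.** Liu et al. (2021) treat the initialization as an outer variable in a compact set. Bolte et al. (2025) observe that, for a single task, an unconstrained initialization makes the unrolled problem equivalent to minimizing the outer loss directly. This is the closest earlier observation known to us. In our model, one task has polynomial cost and two tasks have exponential cost. Collins et al. (2020) show that the MAML solution for linear regression favors slowly converging tasks. Denevi et al. (2018) learn the center of a ridge penalty, an effect that partly reappears in Section 4.

**Techniques.** Hiding a bump in one of many disjoint balls is the classical route to lower bounds in global optimization (Nemirovski and Yudin, 1983). Multiscale covers appear in Bachoc et al. (2021). Lemma 2 uses the linearized covering idea of Douady and Oesterlé (1980), and the square root in Theorem 2 parallels the role of smoothness in Yomdin (1987). Theorem 4 splits a Nesterov-type chain between two tasks, following Arjevani and Shamir (2015).

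**Notations.** We write $z=(w,\phi)$ and $n=n_w+n_\phi$. Norms are Euclidean or operator norms. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, may depend on every problem parameter except $N$.

## 2 Problem Formulation and Algorithm

Consider a pool of at most $m$ tasks, where $m\ge2$ is fixed, and let $\mathbb E_i$ denote the average over the pool. Task $i$ has an inner loss $L_{\mathcal S_i}$ and an outer loss $L_{\mathcal D_i}$. The ANIL problem is
$$\min_{w\in\mathbb R^{n_w},\ \|\phi\|\le1}\ L^{meta}(w,\phi):=\mathbb E_i\,L_{\mathcal D_i}(w_N^i,\phi),\tag{1}$$
where
$$w_0^i=w,\qquad w_{k+1}^i=F_i(w_k^i,\phi):=w_k^i-\alpha\nabla_wL_{\mathcal S_i}(w_k^i,\phi).$$
MAML is the case $n_\phi=0$.

### 2.1 Technical Assumptions and Definitions

The first two assumptions are those of Ji et al. (2020). All constants in them are positive.

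**Assumption 1.** Both $L_{\mathcal S_i}$ and $L_{\mathcal D_i}$ have $L$-Lipschitz gradients on $\mathbb R^n$, and $L_{\mathcal D_i}$ is $M$-Lipschitz.

**Assumption 2.** The derivative $\nabla_w^2L_{\mathcal S_i}$ is $\rho$-Lipschitz, and $\nabla_\phi\nabla_wL_{\mathcal S_i}$ is $\tau$-Lipschitz.

We describe the inner-loop geometry by a number $\mu\in[-L,L)$ with $\nabla_w^2L_{\mathcal S_i}\succeq\mu I$. Strong convexity means $\mu>0$, and the general nonconvex case is $\mu=-L$. We fix $\alpha\in(0,1/L)$ and set
$$\theta_+=1-\alpha\mu,\qquad \theta_-=1-\alpha L,\qquad \chi=\theta_+/\theta_->1.$$

**Assumption 3.** For a given $R\ge1$, we have $\|\nabla_wL_{\mathcal S_i}(0,0)\|\le LR$. Moreover, (1) has a minimizer at which $\|w_N^i\|\le R$ for all $i$.

This assumption bounds the adapted models and leaves the initialization free. If $\mu>0$ and the outer losses tend to infinity with $\|w\|$, it holds with an $R$ that is independent of $N$.

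A *query* $(i,z)$ returns the values and gradients of both losses of task $i$ at $z$, together with $\nabla_w^2L_{\mathcal S_i}(z)$ and $\nabla_\phi\nabla_wL_{\mathcal S_i}(z)$.

**Definition 1.** A feasible point is *$\epsilon$-optimal* if its meta loss exceeds the minimum in (1) by at most $\epsilon$. Let $Q_N$ be the least query budget with which a randomized algorithm returns such a point, with probability at least $2/3$, on every instance satisfying the conditions above.

Throughout, $\epsilon$ is fixed and $0<\epsilon\le\frac R{12}\min\{M,LR/3\}$.

### 2.2 Backward Covering Algorithm

Call a map $F(w,\phi)=w-\alpha\nabla_wg(w,\phi)$ *admissible* if $g$ meets all the conditions imposed on an inner loss. Set
$$\gamma=\frac1N\min\Big\{\frac R2,\frac{\epsilon}{4M}\Big\},\qquad \Gamma=\alpha(\rho+\tau),\qquad c_0=\frac{\theta_-}{8(1+\Gamma)}.$$

The algorithm maintains a model $\Psi_k$ of the last $k$ inner steps. This model is a composition of $k$ known admissible maps, all evaluated at the same $\phi$. Its *relevant region* and *sensitivity radius* are
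$$U_k=\{(y,\phi):\|\phi\|\le1,\ \|\Psi_k(y,\phi)\|\le2R\},$$
$$s_k(y,\phi)=\min\{\|y'-y\|:\ \|\Psi_k(y',\phi)-\Psi_k(y,\phi)\|\ge\gamma\}.$$

**Definition 2.** A finite subset of $\mathbb R^n$ is an *adapted net* for $\Psi_k$ if every $z\in U_k$ lies within distance $c_0\max\{s_k(z),\sqrt{s_k(z)}\}$ of it.

Since $\Psi_k$ is known, choosing such a net costs no queries.

> **Algorithm 1 (backward covering).**
>
> 1. For each task $i$, set $\Psi^i_0(y,\phi)=y$. For $k=0,\dots,N-1$:
>    - Choose a smallest adapted net for $\Psi^i_k$.
>    - For each net point $(\bar y,\bar\phi)$, iterate $x\leftarrow\bar y+\alpha\nabla_wL_{\mathcal S_i}(x,\bar\phi)$ from $x=\bar y$. Stop at the first queried point $\bar x$ with $\|F_i(\bar x,\bar\phi)-\bar y\|\le c_0\gamma2^{-N}$.
>    - Choose an admissible $\hat F$ with the same value and Jacobian as $F_i$ at all the points $(\bar x,\bar\phi)$.
>    - Set $\Psi^i_{k+1}(x,\phi)=\Psi^i_k(\hat F(x,\phi),\phi)$.
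> 2. Query each $L_{\mathcal D_i}$ on an $\frac{\epsilon}{8M}$-net of $\{\|w\|\le2R,\ \|\phi\|\le1\}$. Let $\hat L_i$ be an $M$-Lipschitz interpolant.
> 3. Return a minimizer of $\mathbb E_i\hat L_i(\Psi_N^i(w,\phi),\phi)$ subject to $\|\phi\|\le1$ and $\|\Psi_N^i(w,\phi)\|\le3R/2$ for all $i$.

A map $\hat F$ always exists, because $F_i$ itself qualifies.

**Proposition 1.** *Algorithm 1 returns an $\epsilon$-optimal point. If every adapted net it uses has at most $K$ points, it makes $O(N^2K)$ queries.*

## 3 Complexity Analysis

We treat the two geometries in turn. We then compare them, and compare ANIL with MAML.

### 3.1 Complexity under Strongly Convex Inner-Loop Geometry

A minimizer as in Assumption 3 has $\|w\|=O(\theta_-^{-N})$, and $L^{meta}$ is $M\theta_+^N$-Lipschitz in $w$. A grid search therefore uses about $\chi^{n_wN}$ points. The next proposition saves one dimension.

**Proposition 2.** *If $\mu\ge0$, then every $\Psi_k$ with $k\le N$ has an adapted net of size at most $CN^C\chi^{(n_w-1)k}$.*

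The reason is a packing argument. A ball needs refinement only if its image is long. Images of separated balls stay separated, so they behave like disjoint tubes in a bounded region. Tubes of width $\zeta$ pack like $\zeta^{-(n_w-1)}$.

**Theorem 1.** *Let $0\le\mu<L$ and $n_w\ge2$. For all large $N$,*
$$N^{-C}\Big(\frac{1-\alpha\mu}{1-\alpha L}\Big)^{(n_w-1)N}\ \le\ Q_N\ \le\ N^{C}\Big(\frac{1-\alpha\mu}{1-\alpha L}\Big)^{(n_w-1)N}.$$
*The upper bound is deterministic. The lower bound holds for two $C^\infty$ tasks with convex outer losses, even if queries return derivatives of every order.*

To see where the lower bound comes from, take a quadratic inner loss with one slow direction and $n_w-1$ fast ones. The initializations that end in the unit ball form a slab of thickness $\theta_+^{-N}$ and radius $\theta_-^{-N}$. A bump of size about $\theta_+^{-N}$, hidden anywhere in this slab, can send two tasks to different targets.

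Both the second task and the second adapted parameter are necessary. For $n_w=1$, Proposition 2 gives a polynomial bound. With one task, it suffices to minimize the outer loss on a net and invert the $N$ steps as in Algorithm 1, which takes $O(N^2)$ queries.

For $\mu>0$, the good initializations in the hard instances are exponentially large. This is unavoidable, because any two initializations in a fixed bounded set have the same meta loss up to $O(\theta_+^N)$.

### 3.2 Complexity under Nonconvex Inner-Loop Geometry

When $\mu<0$, the inner loop can amplify an error by $\theta_+^N$. Assumption 2 now matters, since it lets one query predict a step to accuracy $O(r^2)$ within distance $r$. A new difficulty is that the relevant region can sweep through a large volume when $\phi$ changes slightly. The next proposition controls this effect.

**Proposition 3.** *If $\mu<0$ and $n\ge3$, then every $\Psi_k$ with $k\le N$ has an adapted net of size at most*
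$$e^{C\sqrt N}\,\theta_-^{-(n_w-1)k}\,\theta_+^{(n-1)k/2}.$$

**Theorem 2.** *Let $-L\le\mu<0$, $n_w\ge2$ and $n\ge3$. For all large $N$,*
$$c\,\frac{(1-\alpha\mu)^{(n-1)N/2}}{(1-\alpha L)^{(n_w-1)N}}\ \le\ Q_N\ \le\ e^{C\sqrt N}\,\frac{(1-\alpha\mu)^{(n-1)N/2}}{(1-\alpha L)^{(n_w-1)N}}.$$
*The additional claims of Theorem 1 hold here as well.*

For comparison, a grid search based on the Lipschitz constant of $L^{meta}$ uses about $\theta_+^{nN}\theta_-^{-n_wN}$ points.

### 3.3 Comparison of Geometries and of Algorithms

Table 1 lists how much $\lim_N\frac1N\log Q_N$ increases when one parameter is added.

**Table 1.** Exponent per parameter. The approximations are for small $\alpha L$.

| Geometry | Adapted parameter | Shared parameter |
|---|---|---|
| Strongly convex | $\log\frac{1-\alpha\mu}{1-\alpha L}\approx\alpha(L-\mu)$ | $0$ |
| Nonconvex ($\mu=-L$) | $\log\frac{\sqrt{1+\alpha L}}{1-\alpha L}\approx\frac32\alpha L$ | $\frac12\log(1+\alpha L)\approx\frac12\alpha L$ |

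**Comparison between geometries.** For the shared parameters, the contrast found by Ji et al. (2020) survives: they contribute to the exponent exactly when $\mu<0$. For the initialization, the geometry changes only the size of the exponent, which is positive whenever $\mu<L$.

**Comparison between ANIL and MAML.** Take $n$ parameters in total and freeze $n_\phi$ of them. Up to subexponential factors, this divides the minimax cost by $\chi^{n_\phi N}$ in the strongly convex case. In the nonconvex case it divides the cost by $(1-\alpha L)^{-n_\phi N}$. These ratios compare optimal costs, whereas the comparison in Ji et al. is between upper bounds.

## 4 Linear Heads with Weight Decay

We now consider the usual source of strong convexity. Fix $\phi$, drop it from the notation, and let
$$L_{\mathcal S_i}(w)=h_i(w)+\tfrac\mu2\|w\|^2,\qquad \mu>0,\quad h_i\text{ convex}.\tag{2}$$
The task distribution may be arbitrary in this section. Let $w_i^*$ minimize (2), let $L^{bi}=\mathbb E_iL_{\mathcal D_i}(w_i^*)$ be the bilevel loss, and write $L_N^{meta}$ to show the horizon.

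### 4.1 The Benefit of the Initialization Persists

Suppose that $h_i(w)=h_i(\Pi_iw)$ for an orthogonal projection $\Pi_i$, and that $\nabla^2h_i$ is positive definite on the range of $\Pi_i$. Linear heads with squared or cross-entropy loss have this form. The kernel of $\Pi_i$ consists of the directions that the support set does not see.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that the $w_i^*$ are uniformly bounded. If*
$$\xi:=\mathbb E_i(I-\Pi_i)\nabla L_{\mathcal D_i}(w_i^*)\ne0,$$
*then $\limsup_{N\to\infty}\inf_wL_N^{meta}(w)<L^{bi}$.*

For each fixed $w$, $L_N^{meta}(w)$ tends to $L^{bi}$ exponentially fast. Theorem 3 shows that the optimal values do not. The outer stepsize of Ji et al. (2020) has order $\theta_+^{-N/2}$, so each update of $w$ moves the adapted heads by $O(\theta_+^{3N/2})$. With that stepsize, collecting the gain takes exponentially many iterations.

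### 4.2 The Cost Depends on the Data Term

For cross-entropy with bounded features, $h_i$ is Lipschitz. A rescaling, similar to the one used by Li and Arora (2020) for weight decay, then removes the dependence on $N$.

**Proposition 4.** *Under Assumption 1, suppose that $\|\nabla h_i\|\le G$ in (2). Then, for all $v$ and all $N\ge N_0$,*
$$\big|L_N^{meta}(\theta_+^{-N}v)-L_{N_0}^{meta}(\theta_+^{-N_0}v)\big|\le MG\,\theta_+^{N_0}/\mu.$$

It thus suffices to optimize at one horizon $N_0$, logarithmic in $1/\epsilon$, and rescale. Least-squares heads behave differently, even though their meta objective is convex.

**Theorem 4.** *Let $T=\lfloor\chi^N/8\rfloor\ge1$. There are two ridge-regression tasks in dimension $T+1$, with outer losses $\frac12\|w-b_i\|^2$ and $\|b_i\|\le1$, that have the following property. Let a method start at $w=0$ and change only coordinates in which a task's meta gradient at a current or earlier iterate was nonzero. Then none of its first $T$ iterates is $\frac1{30}$-optimal.*

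This covers ANIL with any outer stepsizes, with momentum, or with Adam. The order $\chi^N$ is tight. For strongly convex quadratic inner losses and these outer losses, $L_N^{meta}$ has condition number at most $\chi^{2N}$. Accelerated gradient descent therefore halves the optimality gap in $O(\chi^N)$ iterations (Nesterov, 2004).

## 5 Conclusion

We determined the exponential rate of the query complexity of ANIL under strongly convex and nonconvex inner losses. A contracting inner loop makes the gradient in the initialization small, yet the initialization can retain a constant benefit, and finding it can be exponentially expensive. It remains open whether these rates can be attained in running time as well as in queries.

## References

- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*.
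- Bertinetto, L., Henriques, J. F., Torr, P. and Vedaldi, A. (2019). Meta-learning with differentiable closed-form solvers. *ICLR*.
- Bolte, J., Le, Q.-T., Pauwels, E. and Vaiter, S. (2025). Bilevel gradient methods and Morse parametric qualification. arXiv:2502.09074.
- Collins, L., Mokhtari, A. and Shakkottai, S. (2020). How does the task landscape affect MAML performance? arXiv:2010.14672.
- Denevi, G., Ciliberto, C., Stamos, D. and Pontil, M. (2018). Learning to learn around a common mean. *NeurIPS*.
- Douady, A. and Oesterlé, J. (1980). Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris* 290.
- Finn, C., Abbeel, P. and Levine, S. (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.
- Ji, K., Lee, J. D., Liang, Y. and Poor, H. V. (2020). Convergence of meta-learning with task-specific adaptation over partial parameters. *NeurIPS*. arXiv:2006.09486.
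- Ji, K., Yang, J. and Liang, Y. (2022). Theoretical convergence of multi-step model-agnostic meta-learning. *JMLR* 23.
- Lee, K., Maji, S., Ravichandran, A. and Soatto, S. (2019). Meta-learning with differentiable convex optimization. *CVPR*.
- Li, Z. and Arora, S. (2020). An exponential learning rate schedule for deep learning. *ICLR*.
- Liu, R., Liu, Y., Zeng, S. and Zhang, J. (2021). Towards gradient-based bilevel optimization with non-convex followers and beyond. *NeurIPS*.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Raghu, A., Raghu, M., Bengio, S. and Vinyals, O. (2020). Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. *ICLR*.
- Yomdin, Y. (1987). Volume growth and entropy. *Israel J. Math.* 57.
- Zhang, Y. and Razaviyayn, M. (2026). Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854.

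# Supplementary Materials

We write $d=n_w$. Every admissible map $F$ has the following properties.

- **(F1)** The Jacobian $D_wF$ is symmetric, with spectrum in $[\theta_-,\theta_+]\subset(0,2)$. Hence $F(\cdot,\phi)$ is a diffeomorphism of $\mathbb R^d$ that multiplies distances by factors in this interval.
- **(F2)** The map $(w,\phi)\mapsto F(w,\phi)-w$ is $1$-Lipschitz, and $DF$ is $\Gamma$-Lipschitz.
- **(F3)** If $\|\phi\|\le1$, then $\|F(0,\phi)\|\le2R$.

Consequently, $U_k$ lies in a ball of radius $e^{CN}$ about the origin, and
$$\gamma\theta_+^{-k}\le s_k\le\gamma\theta_-^{-k}.\tag{3}$$

## A Proof of Proposition 1

**Step 1: Number of queries.** By (3), all points of a smallest adapted net have norm at most $e^{CN}$. The iteration in Algorithm 1 is an $\alpha L$-contraction, and the distance between successive iterates equals the residual $\|F_i(x,\bar\phi)-\bar y\|$. The initial residual is at most $e^{CN}$, so each net point costs $O(N)$ queries. There are at most $mN$ nets. Step 2 of the algorithm costs $O(1)$ queries.

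**Step 2: Error of one step.** Fix a task and a level $k$, and write $F=F_i$. We claim that
$$\|\Psi_k(F(x,\phi),\phi)-\Psi_k(\hat F(x,\phi),\phi)\|\le\gamma\tag{4}$$
whenever $(F(x,\phi),\phi)$ or $(\hat F(x,\phi),\phi)$ belongs to $U_k$. The two cases are symmetric, because both maps are admissible and they agree to first order at the points $(\bar x,\bar\phi)$. We treat the first.

Let $y=F(x,\phi)$, $s=s_k(y,\phi)$ and $\omega=c_0\max\{s,\sqrt s\}$. Some net point $(\bar y,\bar\phi)$ is within $\omega$ of $(y,\phi)$. By (3), the residual at its point $\bar x$ is also at most $\omega$. By (F1) and (F2),
$$\theta_-\|x-\bar x\|\le\|y-\bar y\|+\|\bar y-F(\bar x,\bar\phi)\|+\|\bar\phi-\phi\|\le3\omega.$$
Thus $\Delta:=\|(x,\phi)-(\bar x,\bar\phi)\|\le4\omega/\theta_-$.

Both $F-\hat F$ and its Jacobian vanish at $(\bar x,\bar\phi)$. Hence (F2) gives
$$\|F(x,\phi)-\hat F(x,\phi)\|\le\min\{2\Delta,\Gamma\Delta^2\}<s.$$
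The last inequality follows from the choice of $c_0$, using the first term if $s\ge1$ and the second if $s<1$. The definition of $s$ now yields (4).

**Step 3: Error of $N$ steps.** Let $w_0,\dots,w_N$ be a true trajectory with $\|\phi\|\le1$, and put $H_k=\Psi_k(w_{N-k},\phi)$. Then $H_0=w_N$ and $H_N=\Psi_N(w_0,\phi)$.

By (4), $\|H_{k+1}-H_k\|\le\gamma$ whenever one of the two vectors has norm at most $2R$. Since $N\gamma\le R/2$, induction from either end gives
$$\min\{\|H_0\|,\|H_N\|\}\le3R/2\quad\Longrightarrow\quad\|H_0-H_N\|\le N\gamma.$$

The minimizer in Assumption 3 is therefore feasible in Step 3 of the algorithm. On that compact feasible set, the model objective differs from $L^{meta}$ by at most $\epsilon/4+MN\gamma\le\epsilon/2$. Hence the output is $\epsilon$-optimal. ∎

## B Proofs in Section 3.1: Strongly Convex Inner Loop

Both covering propositions use the following reduction. For $r$ an integer power of two, let
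$$E_r=\{z\in U_k:\ r/2<s_k(z)\le r\}.$$
By (3), only $O(N)$ of these sets are nonempty, and for those,
$$\gamma\theta_+^{-k}\le r\le2\gamma\theta_-^{-k}.\tag{5}$$
Suppose that each $E_r$ is covered by at most $K$ balls of radius $6\max\{r,\sqrt r\}$. Cover each such ball by $O(1)$ balls of radius $\frac{c_0}2\max\{r,\sqrt r\}$. The centers form an adapted net of size $O(NK)$.

### B.1 Proof of Proposition 2

Since $\theta_+\le1$, the map $\Psi_k$ is $N$-Lipschitz in $\phi$. Cover $\{\|\phi\|\le1\}$ by $O(N^{2n_\phi})$ cells of radius $\gamma/(4N)$. Fix a cell with center $\phi_0$ and a scale $r$, and let $\psi=\Psi_k(\cdot,\phi_0)$.

Consider the points $y$ such that $(y,\phi)\in E_r$ for some $\phi$ in the cell. Let $Y$ be a maximal $3r$-separated set of them. Each $y\in Y$ satisfies $\|\psi(y)\|\le2R+\gamma/4$. It also has a point $y'$ with
$$\|y'-y\|\le r,\qquad\|\psi(y')-\psi(y)\|\ge\gamma/2.$$

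Let $\zeta=\theta_-^kr/4$. By (5), $\gamma\chi^{-k}/4\le\zeta\le\gamma/2$. By continuity, the segment $[y,y']$ contains points whose images lie at distances
$$0,\ \zeta,\ 2\zeta,\ \dots,\ \lfloor\gamma/(2\zeta)\rfloor\zeta$$
from $\psi(y)$. This gives at least $\gamma/(2\zeta)$ images, pairwise at least $\zeta$ apart.

Segments from different points of $Y$ are at least $r$ apart. By (F1), their images are at least $\theta_-^kr>\zeta$ apart. All the selected images lie in the ball of radius $3R$, so a volume comparison gives
$$|Y|\,\frac{\gamma}{2\zeta}\le\Big(\frac{7R}{\zeta}\Big)^d.$$
Hence $|Y|\le CN^d\chi^{(d-1)k}$.

The cell radius is at most $r$, so $|Y|$ balls of radius $4r$ cover the part of $E_r$ over this cell. Summing over the cells and applying the reduction completes the proof. ∎

### B.2 Auxiliary Lemma

The following construction serves both geometries.

**Lemma 1.** *Let $d\ge2$. For all large $N$,*
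$$Q_N\ge c\Big(\frac{\theta_-^{-N}}{r}\Big)^{d-1}\max\{1,r^{-n_\phi}\}-N,$$
*where $r\asymp N\theta_+^{-N}$ if $\mu\ge0$, and $r\asymp\theta_+^{-N/2}$ if $\mu<0$.*

*Proof.* **Step 1: Outer losses.** Write $w=(a,x)\in\mathbb R\times\mathbb R^{d-1}$. Let $b=R/3$ and $\kappa=\min\{M,Lb\}$. The two tasks, labeled $+$ and $-$, have
$$L_{\mathcal D_\pm}(w,\phi)=\kappa\sqrt{b^2+(a\mp b)^2+\|x\|^2}.$$
These losses are convex and satisfy Assumption 1. Their average is convex and even, so it is minimized at $w=0$. Therefore
$$w_N^+=w_N^-\quad\Longrightarrow\quad L^{meta}\ge\sqrt2\,\kappa b.\tag{6}$$

**Step 2: Inner losses.** Let $\delta=(L-\mu)/(2N)$ and
$$g_0(w,\phi)=\tfrac12(\mu+\delta)a^2+\tfrac12(L-\delta)\|x\|^2.$$
A gradient step on $g_0$ multiplies $a$ by $q_+=\theta_+-\alpha\delta$ and $x$ by $q_-=\theta_-+\alpha\delta$. Note that $q_\pm^N\asymp\theta_\pm^N$. For a large constant $C_0$, set
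$$h=b\,q_+^{1-N},\qquad X=\tfrac b2q_-^{-N},\qquad r=C_0\max\{Nh,\sqrt h\}.$$
Then $r$ has the stated order, and $X/r\to\infty$.

Choose $2r$-separated centers $z_j=(0,x_j,\phi_j)$, $j=1,\dots,J$, with $X/2\le\|x_j\|\le X$ and $\|\phi_j\|\le1$. Taking a product of maximal separated sets gives
$$J\ge c\,(X/r)^{d-1}\max\{1,r^{-n_\phi}\}.$$
The open balls $B_j$ of radius $r$ about these centers are disjoint and do not contain the origin.

Fix a $C^\infty$ function $\beta$, compactly supported in the open unit ball of $\mathbb R^n$, with $\nabla\beta(0)=(1,0,\dots,0)$. Instance $j$ has
$$L_{\mathcal S_\pm}(z)=g_0(z)\mp\frac{hr}{\alpha}\,\beta\Big(\frac{z-z_j}{r}\Big).$$
The perturbation has second derivative of norm at most $Ch/r$ and third derivative of norm at most $Ch/r^2$. For large $C_0$, these are at most $\delta$ and $\min\{\rho,\tau\}$, respectively. All conditions on the inner losses follow.

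**Step 3: A good point.** Start instance $j$ at $z_j$. The first step leads to $(\pm h,q_-x_j)$. For large $N$ we have $(1-q_-)X/2\ge r$, so this iterate and all later ones lie outside $B_j$. Thus $w_N^\pm=(\pm b,q_-^Nx_j)$, and
$$L^{meta}(z_j)\le\tfrac{\sqrt5}2\kappa b<\sqrt2\,\kappa b-\epsilon,\tag{7}$$
where we used $\epsilon\le\kappa b/4$.

By (F1), the meta objective is coercive in $w$, so its minimum is attained. Each outer loss is at least $\kappa b$. By (7), each is therefore at most $2\kappa b$ at a minimizer. This gives $\|w_N^\pm\|\le3b=R$, so Assumption 3 holds.

**Step 4: Indistinguishability.** Fix the random seed of an algorithm with budget $Q$, and run it with both inner losses equal to $g_0$. Collect its queries and the first $N$ points of the $g_0$-trajectory started at its output. These points meet at most $Q+N$ of the balls $B_j$.

For every other $j$, the algorithm receives the same answers on instance $j$ and returns the same output. From that output, both tasks follow the $g_0$-trajectory. By (6) and (7), the output is not $\epsilon$-optimal.

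Averaging over $j$ and over the seed gives $(Q+N)/J\ge2/3$. The argument is unchanged if queries return derivatives of every order. ∎

### B.3 Proof of Theorem 1

Propositions 1 and 2 give the upper bound. Lemma 1 gives $Q_N\ge c(\chi^N/N)^{d-1}-N$, which implies the lower bound. ∎

## C Proofs in Section 3.2: Nonconvex Inner Loop

In this section $1<\theta_+<2$.

### C.1 Auxiliary Lemma

Fix $\phi_0$ in the unit ball and $t\in(0,1]$. Let
$$V_j=\{(y,\phi):\|\phi-\phi_0\|\le t,\ \|\Psi_j(y,\phi)\|\le3R\}.$$
A *weighted cover* of $V_j$ is a finite list of pairs $(y_l,p_l)$ such that every $(y,\phi)\in V_j$ has an index $l$ with
$$\|y-y_l\|\le t,\qquad\|D_y\Psi_j(y,\phi)\|\le p_l.$$
Its *weight* is $\sum_lp_l$.

**Lemma 2.** *There is a constant $C_1$ such that, if $t\le e^{-C_1\sqrt N}$ and $k\le N$, then $V_k$ has a weighted cover of weight at most*
$$W:=e^{C\sqrt N}\,t^{-d}\,\theta_-^{-(d-1)k}\max\{1,t\theta_+^k\}.$$

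*Proof.* **Step 1: Levels $j$ with $t\theta_+^j\le1$.** The matrix $D_y\Psi_j(y,\phi)$ is a product of $j$ one-step Jacobians. Let $\pi(y,\phi)$ be the product of their norms. By (F1),
$$\|D_y\Psi_j\|\le\pi,\qquad\det D_y\Psi_j\ge\theta_-^{(d-1)j}\,\pi.\tag{8}$$

Consider two trajectories whose starting points and values of $\phi$ differ by at most $t$. After $i$ steps they are within $Ct\theta_+^i$ of each other. These distances sum to at most $Ct\theta_+^j\le C$. For admissible $F$, the function $\log\|D_wF\|$ is $\Gamma/\theta_-$-Lipschitz. Hence the two values of $\pi$ agree up to a constant factor, and the two endpoints are within a constant distance.

Let $\{y_l\}$ be a maximal $t$-separated subset of the projection of $V_j$ to $\mathbb R^d$. With $p_l=C\pi(y_l,\phi_0)$, we obtain a weighted cover.

The open balls of radius $t/2$ about the $y_l$ are disjoint. The injective map $\Psi_j(\cdot,\phi_0)$ sends them into a ball of constant radius. The change-of-variables formula and (8) therefore give
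$$\sum_lp_l\le Ct^{-d}\theta_-^{-(d-1)j}.\tag{9}$$

**Step 2: A block of $\ell\le\lceil\sqrt N\rceil$ further levels.** Take a weighted cover of $V_j$, for any $j$. Write
$$\Psi_{j+\ell}(x,\phi)=\Psi_j(G(x,\phi),\phi),$$
where $G$ is a composition of $\ell$ admissible maps. For each $l$, define $x_l$ by $G(x_l,\phi_0)=y_l$, and let $A_l=D_xG(x_l,\phi_0)$. By (F1), $\theta_-^\ell\le\|A_l\|\le\theta_+^\ell$.

Let $(x,\phi)\in V_{j+\ell}$, and let $l$ be an index that covers $(G(x,\phi),\phi)\in V_j$. Applying (F1) and (F2) backward and forward through the block gives
$$\|x-x_l\|\le Ct\theta_-^{-\ell},\qquad\|G(x,\phi_0)-y_l\|\le Ct\theta_+^\ell.\tag{10}$$

By the chain rule, $D_xG$ is $C\ell4^\ell$-Lipschitz in $(x,\phi)$. If $C_1$ is large, then $D_xG$ differs from $A_l$ by at most $\theta_-^\ell$ at all points within distance $Ct\theta_-^{-\ell}$ of $(x_l,\phi_0)$. Together with (10), this yields
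$$\|D_xG(x,\phi)\|\le2\|A_l\|,\qquad\|A_l(x-x_l)\|\le Ct\theta_+^\ell.$$

So $x$ lies in a box centered at $x_l$. Its side along a top right singular vector of $A_l$ is $Ct\theta_+^\ell/\|A_l\|$, and its other $d-1$ sides are $Ct\theta_-^{-\ell}$. All sides are at least $t$. The box is therefore covered by at most
$$C\,\theta_-^{-(d-1)\ell}\,\theta_+^\ell/\|A_l\|$$
balls of radius $t$. Give each of them the weight $2\|A_l\|p_l$.

Doing this for all $l$ produces a weighted cover of $V_{j+\ell}$. The factors $\|A_l\|$ cancel, so the total weight is multiplied by at most $C\theta_-^{-(d-1)\ell}\theta_+^\ell$.

**Step 3: Combining the bounds.** Let $j_0\le k$ be the largest index with $t\theta_+^{j_0}\le1$. Apply (9) at level $j_0$, and then apply Step 2 at most $\lceil\sqrt N\rceil$ times. The lemma follows because $\theta_+^{k-j_0}\le2\max\{1,t\theta_+^k\}$. ∎

### C.2 Proof of Proposition 3

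Fix a scale $r$ satisfying (5), and set
$$\bar r=\min\{r,1\},\qquad\omega=\max\{r,\sqrt r\},\qquad t=e^{-C_1\sqrt N}\sqrt{\bar r}\le\omega.$$
Cover $\{\|\phi\|\le1\}$ by $O(t^{-n_\phi})$ cells of radius $t$. Fix one cell, and take the weighted cover from Lemma 2.

Let $(y,\phi)\in E_r$ with $\phi$ in this cell, and let $y'$ attain the minimum that defines $s_k(y,\phi)$. The segment $[y,y']$ has length at most $r$. Along it, $\Psi_k(\cdot,\phi)$ stays within $\gamma$ of $\Psi_k(y,\phi)$, so $[y,y']\times\{\phi\}\subset V_k$.

Each ball of the cover meets the segment in length at most $\min\{r,2t\}\le2\bar r$. Hence
$$\gamma\le\int_{[y,y']}\|D_y\Psi_k(\cdot,\phi)\|\le2\bar r\sum_{l:\ \mathrm{dist}(y_l,[y,y'])\le t}p_l.$$

If two such points $y$ are $5\omega$ apart, no ball of the cover meets both of their segments. A $5\omega$-separated set of them therefore has at most $2\bar rW/\gamma$ elements. It follows that this many balls of radius $6\omega$ cover the part of $E_r$ over the cell.

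Summing over the cells, the number of balls needed for $E_r$ is at most
$$e^{C\sqrt N}\,\theta_-^{-(d-1)k}\max\big\{\bar r^{-(n-2)/2},\ \theta_+^k\,\bar r^{-(n-3)/2}\big\}.$$
By (5), $\bar r\ge c\theta_+^{-k}/N$. Since $n\ge3$, the maximum is at most $CN^C\theta_+^{(n-1)k/2}$. The reduction in Appendix B completes the proof. ∎

### C.3 Proof of Theorem 2

Propositions 1 and 3 give the upper bound. Lemma 1, with $r\asymp\theta_+^{-N/2}$, gives
$$Q_N\ge c\,\theta_-^{-(d-1)N}\theta_+^{(n-1)N/2}-N,$$
which implies the lower bound. ∎

## D Proofs in Section 4

### D.1 Proof of Theorem 3

Start from $w=-t\theta_+^{-N}\xi$ with $t>0$. The inner dynamics split between the range and the kernel of $\Pi_i$, and $w_i^*$ lies in the range. On the kernel, each step multiplies by $\theta_+$. Thus
$$w_N^i=w_i^*-t(I-\Pi_i)\xi+e_N^i,\qquad e_k^i:=\Pi_iw_k^i-w_i^*.$$
By (F1),
$$\|e_k^i\|\le t\theta_+^{k-N}\|\xi\|+\theta_+^k\|w_i^*\|.\tag{11}$$

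On the closed unit ball about $w_i^*$, the Hessian $\nabla^2h_i$ is uniformly positive definite on the range of $\Pi_i$. So there is a number $\theta_i\in[0,\theta_+)$ such that $\|e_k^i\|\le1$ implies $\|e_{k+1}^i\|\le\theta_i\|e_k^i\|$.

Fix an integer $j$, and suppose that $t\theta_+^{-j}\|\xi\|<1$. For large $N$, (11) gives $\|e^i_{N-j}\|\le1$. Hence
$$\limsup_N\|e_N^i\|\le(\theta_i/\theta_+)^j\,t\|\xi\|.$$

By (11), the errors $e_N^i$ are uniformly bounded. Assumption 1 and the reverse Fatou lemma now give
$$\limsup_NL_N^{meta}(-t\theta_+^{-N}\xi)\le L^{bi}-t\|\xi\|^2+\tfrac L2t^2\|\xi\|^2+Mt\|\xi\|\,\mathbb E_i(\theta_i/\theta_+)^j.$$
By dominated convergence, we can choose $j$ so that $M\,\mathbb E_i(\theta_i/\theta_+)^j\le\|\xi\|/4$. Then choose $t\le1/(2L)$ with $t\theta_+^{-j}\|\xi\|<1$. The right side is at most $L^{bi}-t\|\xi\|^2/2$. ∎

### D.2 Proof of Proposition 4

Let $\Omega_N(v)$ be the $N$-step output of task $i$ started at $\theta_+^{-N}v$. By (F1), $\Omega_N$ is $1$-Lipschitz. Since $F_i(w)=\theta_+w-\alpha\nabla h_i(w)$, separating the first step gives
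$$\Omega_{N+1}(v)=\Omega_N\big(v-\alpha\theta_+^N\nabla h_i(\theta_+^{-N-1}v)\big).$$
Hence $\|\Omega_{N+1}(v)-\Omega_N(v)\|\le\alpha G\theta_+^N$. Sum this bound from $N_0$ onward, using $1-\theta_+=\alpha\mu$, and apply the $M$-Lipschitz property of the outer loss. ∎

### D.3 Proof of Theorem 4

Let $e_0,\dots,e_T$ be the standard basis, and define the unit vectors
$$a_0=e_0,\qquad a_1=\frac{e_0-e_1/\sqrt T}{\sqrt{1+1/T}},\qquad a_j=\frac{e_{j-1}-e_j}{\sqrt2}\quad(2\le j\le T).$$
The vectors with even index are orthonormal, and so are those with odd index. For $i\in\{0,1\}$, let $I-\Pi_i$ be the projection onto the span of the $a_j$ with $j\equiv i\pmod 2$. Set
$$h_i(w)=\tfrac{L-\mu}2\|\Pi_iw\|^2,\qquad b_0=e_0,\qquad b_1=0.$$

With $v=\theta_+^Nw$, the adapted heads are $w_N^i=(I-\Pi_i)v+\chi^{-N}\Pi_iv$. Therefore
$$4L_N^{meta}=(v_0-1)^2+\sum_{j=1}^T\langle a_j,v\rangle^2+\chi^{-2N}\big(\|\Pi_0v\|^2+\|\Pi_1v\|^2\big).$$
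At $v=(1,\sqrt T,\dots,\sqrt T)$, only the last term is nonzero. It is at most $4T^2\chi^{-2N}\le1/16$.

Now suppose that $v_T=0$, and put $u=v_1/\sqrt T$. The Cauchy–Schwarz inequality gives $\sum_{j\ge2}\langle a_j,v\rangle^2\ge u^2/2$. A second application gives
$$4L_N^{meta}\ge(1-v_0)^2+\tfrac12(v_0-u)^2+\tfrac12u^2\ge\tfrac15.$$
Every such point is suboptimal by at least $\frac14(\frac15-\frac1{16})>\frac1{30}$.

Each task's meta loss is a quadratic with a tridiagonal Hessian, and its gradient at $0$ is a multiple of $e_0$. By induction, the $k$-th iterate is supported on the coordinates $0,\dots,k-1$. Hence $v_T=0$ for the first $T$ iterates. ∎
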